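# How Many Edges Can Variable Rates Hide in the Cavender–Farris Model?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Steel, Székely and Hendy showed that, under the two-state symmetric (Cavender–Farris) model with an arbitrary distribution of rates across sites, all trees on $n$ taxa can have the same sequence spectrum. Their example uses exponentially unequal edge lengths. We ask how much of a tree can be hidden when its lengths are less extreme. Let the true tree be binary, and let $R$ be the ratio of its longest edge to its shortest internal edge. We prove that all but $O(\log 2R)$ of its edges occur in every tree with the same spectrum. The bound is independent of $n$, and it needs no assumption on the competing tree or on either rate distribution, except that some sites evolve. For $R\ge 64$, the largest possible number of hidden edges has order $\min(n,\log R)$. We also show that the ratio needed for all binary trees to share one spectrum is $2^n$, up to a polynomial factor.

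## INTRODUCTION

A tree can be estimated consistently from aligned sequences only if it is determined by the expected frequencies of the site patterns, that is, by the *sequence spectrum*. Steel, Székely and Hendy (1994) showed that this can fail completely when sites evolve at different rates. Under the Cavender–Farris model, they gave every tree on $n$ taxa its own edge lengths and rate distribution so that all the spectra coincide.

Later work has mostly restored identifiability by restricting the rates. Allman, Ané and Rhodes (2008) treated gamma distributions, and Chai and Housworth (2011) added invariable sites. Rhodes and Sullivant (2012) proved generic identifiability for general Markov mixtures with a bounded number of classes. Matsen, Mossel and Steel (2008) showed that variable rates on one binary Cavender–Farris tree cannot imitate a constant rate on another.

The closest result to ours is due to Mossel and Roch (2013). They consider binary trees with edge lengths in a fixed interval, and rate distributions of mean one that obey a common bound on their mass near zero. Within this class, the tree is identifiable once $n$ exceeds a threshold depending on the interval and the bound. The restrictions apply to the true model and to its competitor alike.

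Here we leave the rates and the competitor unrestricted, and ask how many edges of a given tree can then be concealed. The question comes from the lengths in the 1994 example: the edge at leaf $i$ has length $2^i$, while internal edges have length $1/n$. These might be only a convenience of the proof. We show that they are essential.

Define the *spread* $R$ of a binary tree to be the length of its longest edge divided by that of its shortest internal edge. Theorem 2(1) says that, apart from one set of $O(\log 2R)$ edges, every edge of a binary tree belongs to every tree that explains its spectrum. For bounded spread, the ambiguity therefore stays bounded as the number of taxa grows. Theorem 2(2) shows that the logarithm is attained. It also shows that Mossel and Roch's hypothesis on the rates cannot simply be dropped, so some exceptional edges must be allowed. Theorem 3 shows that the spread in the 1994 example is optimal up to a polynomial factor.

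The spectrum determines how certain sums of edge lengths are ordered, and we use nothing else about it. Ordinal information on pairwise distances has been studied by Kannan and Warnow (1995) and by Kearney, Hayward and Meijer (1999). The ordering needed here involves all even sets of leaves.

Throughout, a *tree* is unrooted, has leaves $1,\dots,n$ with $n\ge4$, has no vertices of degree two, and carries positive edge lengths $w_e$. We identify an edge with the bipartition, or *split*, that it induces on the leaves. For a set $X$ of leaves of even size, let $P(T,X)$ be the set of edges with an odd number of members of $X$ on each side, and put
$$\ell_T(X)=\sum_{e\in P(T,X)}w_e .$$
Call $T'$ a *rival* of $T$ if $\ell_T(X)-\ell_T(Y)$ and $\ell_{T'}(X)-\ell_{T'}(Y)$ have the same sign (positive, zero or negative) for all even $X,Y$. A rival need not be binary. We say that $T'$ *loses* an edge of $T$ if that edge is not a split of $T'$. An edge is *vulnerable* if some rival loses it. Only internal edges can be vulnerable.

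Our main tool is the following combinatorial theorem, proved in the Appendix. Logarithms are to base 2.

**Theorem 1.** *There is an absolute constant $C$ such that the following hold for every binary tree $T$ of spread $R$.*

1. *At most $C\log 2R$ edges of $T$ are vulnerable.*
2. *If $e$ is vulnerable, then at most $CR\log 2R$ internal edges of $T$ have length at most $w_e$.*

## SPECTRA AND ORDERINGS

In the *generalized Cavender–Farris model*, each site draws a rate $\mu\ge0$ from a distribution $\vartheta$. The only requirement on a rate distribution is that it is not concentrated at $0$. A root receives a color $\pm1$, and the color changes independently across each edge $e$ with probability $(1-e^{-2\mu w_e})/2$. The sequence spectrum is the resulting distribution of leaf colorations.

The link with rivals is contained in the proof of Theorem 3 of Steel, Székely and Hendy (1994), which builds on Hendy (1989). We recall the argument.

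**Lemma 1.** *Two trees that have the same spectrum, under any rate distributions, are rivals. Conversely, any finite collection of mutual rivals can be given rate distributions under which, with uniform root colors, their spectra coincide.*

**Proof:** For even $X$, the product of the colors on $X$ equals $-1$ precisely when an odd number of changes occur on $P(T,X)$. Its expectation is therefore $M(-2\ell_T(X))$, where $M$ is the moment generating function of $\vartheta$. Since $M$ is strictly increasing on $(-\infty,0]$, the first assertion follows.

For the converse we use Theorem 1 of Steel, Székely and Hendy (1994). It states that finitely many strictly increasing finite sequences in $(0,1)$, all of the same length, can be mapped to one common sequence by applying to each its own nonconstant polynomial with nonnegative coefficients summing to one. Apply this to the distinct values of $\exp(-2\ell_T(X))$, $X\ne\emptyset$, for each tree. Read each polynomial as the probability generating function of a rate distribution. Then products of colors over even sets have the same expectation for all the trees. Products over odd sets have expectation zero. These expectations determine the spectrum. ∎

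We shall use the following notation. The even sets form a group $G$ of order $2^{n-1}$ under symmetric difference $\triangle$. Its characters are
$$\chi_\sigma(X)=(-1)^{|X\cap\sigma|},$$
one for each bipartition of the leaves (including the trivial one), where $\sigma$ denotes either side. We have
$$\ell_T=\tfrac12\sum_e w_e(1-\chi_e),\tag{1}$$
and hence, for $X,U\in G$,
$$\ell_T(X\triangle U)-\ell_T(X)=\sum_{e\in P(T,U)}w_e\chi_e(X).\tag{2}$$

Two splits are *compatible* if some side of one is disjoint from some side of the other. The splits of a tree are pairwise compatible, and a set of $s\ge2$ points has at most $2s-3$ pairwise compatible bipartitions into nonempty parts (see Semple and Steel, 2003).

## LOSS OF EDGES

**Theorem 2.** *Under the generalized Cavender–Farris model, the following hold.*

1. *Let $T$ be a binary tree of spread $R$. There is a set $Z$ of at most $C\log 2R$ edges, depending only on $T$ and its lengths, with this property: whenever $(T,\vartheta)$ and $(T',\vartheta')$ have the same spectrum, $T'$ contains every edge of $T$ outside $Z$. The edges in $Z$ are among the $CR\log 2R$ shortest internal edges of $T$.*
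2. *For $4\le k\le n$, there are binary trees $T,T'$ on $n$ leaves, with all edge lengths in $[1,k2^k]$, such that $T'$ loses $k-3$ edges of $T$ and the two have the same spectrum under suitable rate distributions.*
3. *For every $R>1$, there are arbitrarily large binary trees of spread at most $R$ that, under suitable rate distributions, have the same spectrum as a tree obtained by contracting one internal edge.*

**Remarks:** By parts (1) and (2), for $R\ge64$ the maximum number of edges that can be hidden, over binary trees with $n$ leaves and spread at most $R$, is $\Theta(\min(n,\log R))$.

A single set $Z$ serves for all competitors in part (1). Thus even the strict consensus of all trees that explain the spectrum lacks at most $C\log 2R$ edges of $T$.

Part (1) also applies to Kimura's three-parameter model, and so to the Jukes–Cantor model. Recording only purine or pyrimidine gives a Cavender–Farris process, in which $w_e$ is the expected number of transversions on $e$ at unit rate (assumed positive in both trees).

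We have not tried to optimize $C$, and the value our proof gives is very large. The theorem settles the order of growth, but it gives no numerical guarantee for small trees and no bound on sequence length.

**Proof:** For part (1), take $Z$ to be the set of vulnerable edges, and apply Lemma 1 and Theorem 1.

For part (2), we place the 1994 construction inside a larger tree. Start with two binary trees on terminals $1,\dots,k$. The first is the caterpillar with the terminals in that order. In the second, terminals $1$ and $k$ have a common neighbor. Every internal edge of the first separates $1$ from $k$, and no internal edge of the second does.

In both trees, give the $k-3$ internal edges length $1$, and give the edge at terminal $i$ length $k2^{i-1}$. If $n>k$, replace terminal $k$ in both by the same rooted binary tree with $n-k+1$ leaves, all of whose edges have length $k2^k$.

In each resulting tree,
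$$\ell(X)=kI(X)+c(X),\qquad 0\le c(X)<k,$$
where $c(X)$ is the contribution of the unit edges and the integer $I(X)$ is the same for both trees. The residue of $I(X)$ modulo $2^k$ records which of the $k$ terminal edges lie in $P(T,X)$, and this determines $c(X)$ in each tree. So both trees order the even sets exactly as $I$ does, and Lemma 1 applies.

For part (3), take a binary tree with unit lengths whose leaves all lie at the same distance, at least two, from a central vertex. All leaf-to-leaf distances are even. Each $P(T,X)$ is a union of edge-disjoint leaf-to-leaf paths, so the length function $\ell_0$ takes even integer values.

Shorten one internal edge $e$ by $t$, where $0<t\le1$. This subtracts $t$ from $\ell_0(X)$ when $e\in P(T,X)$ and changes nothing otherwise. The resulting ordering of $G$ is the same for all such $t$. Small $t$ gives spread at most $R$, while $t=1$ gives the tree with $e$ contracted. Lemma 1 completes the proof. ∎

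## LOSS OF THE WHOLE TREE

If all binary topologies share one spectrum, then Theorem 2(1) forces each of them to have spread at least $2^{(n-3)/C-1}$. A separate argument finds the exact exponential rate for the largest of these spreads.

**Theorem 3.** *Suppose that every binary topology on $n$ leaves is given edge lengths of spread at most $R$ and a rate distribution, so that all have the same spectrum under the generalized Cavender–Farris model. If $n$ is sufficiently large, then*
$$R\ge 2^n/n^4 .$$

**Remark:** The construction of Steel, Székely and Hendy achieves $R=n2^n$.

**Proof:** The idea is that all the functions $\ell_T$ are monotone along one ordering of $G$, whereas most characters oscillate rapidly along any ordering.

Rescale each tree so that its longest edge has length $1$. Its internal edges then have length at least $1/R$, and its total length is less than $2n$. Put $N=2^{n-1}$. By Lemma 1, we can list $G$ as $X_1,\dots,X_N$ so that every $\ell_T$ is nondecreasing along the list. For $u:G\to\mathbb R$, let
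$$V(u)=\sum_{i<N}|u(X_{i+1})-u(X_i)|.$$
Then $V(\ell_T)\le2n$ for all our trees.

Let $t$ be the least integer with $\binom{t}{\lfloor t/2\rfloor}>2n$, so that $2^t=O(n\sqrt{\log n})$. Cut the list into consecutive blocks of size $b=2^{t+2}$, and let $Q$ replace a function by its average on each block. With the inner product $\langle u,v\rangle=N^{-1}\sum_Xu(X)v(X)$, the map $Q$ is an orthogonal projection of rank $N/b$. The characters form an orthonormal basis, so
$$\sum_\chi\|Q\chi\|^2=N/b.$$

Fix a set $D$ of $t$ leaves, and classify the characters by the bipartition they induce on the other leaves. There are $N/2^t$ classes, each of size $2^t$, and just one corresponds to the trivial bipartition. Hence the other leaves have a bipartition $A|B$ into nonempty parts such that
$$\sum_{S\subseteq D}\|Q\chi_{A\cup S}\|^2\le\frac{N/b}{N/2^t-1}\le\frac12 .$$

Let $W$ be the span of these $2^t$ characters. For $u\in W$, the Cauchy–Schwarz inequality gives $\|Qu\|^2\le\|u\|^2/2$ and $\max|u|\le2^{t/2}\|u\|$. At each point, $|u-Qu|$ is at most the variation of $u$ within that point's block, so the mean of $|u-Qu|$ is at most $bV(u)/N$. Therefore
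$$\tfrac12\|u\|^2\le\langle u-Qu,u\rangle\le\frac{bV(u)}N\,2^{t/2}\|u\|,$$
and so
$$\|u\|\le 2^{3t/2+3}\,V(u)/N\qquad(u\in W).\tag{3}$$

Fix orderings of $A$ and $B$. For each $S\subseteq D$ of size $\lfloor t/2\rfloor$, let $T_S$ be a caterpillar from our collection whose leaves occur in the order $A,\ S,\ D\setminus S,\ B$. Expand $\ell_{T_S}$ by (1). A character outside $W$ that occurs in this expansion is trivial, or corresponds to a single leaf, an initial segment of $A$, or a final segment of $B$. There are at most $2n$ such characters in all.

There are more than $2n$ sets $S$. So some combination
$$u=\sum_S c_S\,\ell_{T_S},\qquad \max_S|c_S|=1,$$
lies in $W$. It satisfies $V(u)\le 2^t\cdot2n$.

The split with side $A\cup S$ is an internal edge of $T_S$, and belongs to none of the other chosen caterpillars. Taking $S$ with $|c_S|=1$ gives $\|u\|\ge1/(2R)$. Now (3) yields
$$R\ge\frac{2^n}{64\,n\,2^{5t/2}} .$$
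The denominator is $O(n^{7/2}(\log n)^{5/4})$, which is below $n^4$ for large $n$. ∎

**Open problem:** Find the best constant in Theorem 1(1) as $R\to\infty$. Also, can the hypothesis on the shortest internal edge be localized? That is, if the longest edge has length $g$, are there only $O(\log(2g/x))$ vulnerable edges of length at least $x$, for every $x\le g$?

## APPENDIX

### Proof of Theorem 1

Let $g$ be the length of the longest edge of $T$ and $f$ that of its shortest internal edge, so that $R=g/f$. Let $m$ be the number of vulnerable edges. We may assume $m\ge1$.

We will construct about a constant times $m$ numbers, of total size $O(mg)$, whose subset sums are more than $2f$ apart. The theorem then follows from the elementary counting bound for distinct subset sums (see Erdős, 1956). The numbers will be signed sums of lengths along disjoint paths. Disjoint paths were also used, as a source of independence, by Steel and Székely (2006) and by Mossel and Roch (2013). The difficulty here is that paths disjoint in $T$ may overlap in a rival, and that different edges may be lost by different rivals.

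To sign edges *greedily* means to give each in turn the sign opposite to that of the running signed sum of lengths. If the sum starts with absolute value at most $L$, where $L\ge g$, it stays so.

**Definition.** A *system* is a set $F$ of vertex-disjoint leaf-to-leaf paths in $T$ such that, when their edge set $E(F)$ is deleted, every remaining component contains a leaf of $T$. These components are the *cells*. Every subset of a system is a system.

Given $K\subseteq E(F)$, two-color the vertices of $T$ so that the color changes exactly across $K$. The resulting bipartition $\tau$ of the leaves satisfies
$$\chi_\tau=\prod_{a\in K}\chi_a .$$
Each cell is monochromatic and contains a leaf, so $\tau$ determines $K$. We call $K$ the *support* of $\tau$ in $F$. A bipartition need not have a support. It has one in a subsystem $F'$ exactly when it has a support in $F$ that lies in $E(F')$.

In particular, no nonempty product of the characters $\chi_a$, $a\in E(F)$, is trivial. These characters therefore take every combination of signs on $G$.

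We also need the following observation.

> (∗) If a split $\tau$ of a tree $T'$ has support $K$ in $F$, then $T'$ loses every edge of $E(F)$ that lies strictly between two edges of $K$.

Indeed, each side of such an edge contains cells of both colors, hence leaves of both colors. So the edge is incompatible with $\tau$.

Root $T$ at leaf $n$. Call a set of internal vertices *scattered* if any two of them are at least five edges apart. Any $h$ internal vertices include a scattered set of size at least $h/10$. To find it, repeatedly take a deepest remaining vertex and discard those within four edges of it. At most ten vertices, including the chosen one, are that close and no deeper.

**Lemma 2.** *For every scattered set $S$, there is a system with one path for each $u\in S$, containing both edges immediately below $u$.*

**Proof:** Call a vertex *blocked* if it belongs to $S$ or is the parent of a member of $S$. Two siblings cannot both be blocked, and no child of a member of $S$ is blocked.

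From each $u\in S$, descend through both children, always continuing to an unblocked child, until two leaves are reached. This gives a path with top vertex $u$ and no other blocked vertex. If two such paths met, the top of one would be a non-top vertex of the other. So the paths are disjoint.

A non-top vertex of a path has its parent on the same path. Now an internal vertex on no path has a child outside $S$, and that child is again on no path. So every vertex on no path can reach a leaf without using a path edge.

It remains to check that every internal vertex $v$ on a path has a neighbor on no path. If $v$ is a top, its parent is blocked and outside $S$, so is on no path. Otherwise $v$ is unblocked, so its child off the path is outside $S$, and hence is on no path. ∎

**Definition.** Suppose that $T'$ loses an edge $e$ of a path $\pi\in F$. We say that $e$ is *isolated in $F$* (for $T'$) if, whenever a split of $T'$ has a support in $F$ containing $e$, that support lies within $\pi$.

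**Lemma 3.** *Let $F$ be a system, and suppose that $T'$ loses $\lambda$ edges of $E(F)$. There is a graph with vertex set $F$ and at most $4\lambda$ edges such that, for every independent set $F'$ of this graph, all lost edges in $E(F')$ are isolated in $F'$.*

**Proof:** Contract each cell to a point. This gives a tree with edge set $E(F)$, in which the lost edges form a forest. Fix a component of this forest, with $r\ge1$ edges and vertex set $Y$. Consider the splits of $T'$ that have a support containing one of these $r$ edges. By (∗), every edge in such a support has an end in $Y$.

Each of these splits divides $Y$ into two nonempty parts. The resulting bipartitions of $Y$ are pairwise compatible, so there are at most $2|Y|-3<2r$ of them.

Fix one, $Y_1|Y_2$. Choose a lost edge joining $Y_1$ to $Y_2$, and let $\pi_0$ be the path containing it. Every split under consideration that induces $Y_1|Y_2$ has this edge in its support. By compatibility, the sides of these splits containing $Y_1$ are nested. List the splits in increasing order of that side.

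Let $a$ be an edge with an end in $Y$. Along the list, that end never changes sides, and the other end changes sides at most once. Hence the splits whose supports contain $a$ form an initial or a final segment of the list.

Among such edges $a$ outside $\pi_0$, choose one with the longest nonempty initial segment and one with the longest nonempty final segment, where these exist. In the graph, join $\pi_0$ to the paths containing the chosen edges. Every listed support that is not contained in $\pi_0$ now meets two adjacent paths.

Doing this for all bipartitions and all components creates at most $4\lambda$ graph edges. If $F'$ is independent, a support in $F'$ cannot meet two adjacent paths. So a support in $F'$ that belongs to a split of $T'$ and contains a lost edge lies within one path. ∎

The next lemma is the only place where the definition of a rival is used.

**Lemma 4.** *Let $\pi$ be a path belonging to some system. Suppose that a rival $T'$ loses $\lambda$ edges of $\pi$, one of which is $e$. Then there are signs $\eta_a=\pm1$, for $a\in\pi\setminus\{e\}$, such that*
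$$\Big|\sum_{a\in\pi\setminus\{e\}}w_a\eta_a\Big|\le(\lambda+1)g$$
*and the following holds. If $F$ is any system containing $\pi$ in which $e$ is isolated, and $\xi$ is any choice of signs on $E(F)\setminus\{e\}$ whose restriction to $\pi\setminus\{e\}$ is $\eta$ or $-\eta$, then*
$$\Big|\sum_{a\in E(F)\setminus\{e\}}w_a\xi_a\Big|>w_e .\tag{4}$$

**Proof:** Write $w'_\tau$ for the edge lengths of $T'$. Define
$$q(\eta)=\sum_\tau w'_\tau\prod_{a\in K(\tau)\setminus\{e\}}\eta_a ,$$
where the sum is over the splits $\tau$ of $T'$ that have a support $K(\tau)$ in the system $\{\pi\}$ which is of odd size and contains $e$.

Every monomial has even degree, so $q(-\eta)=q(\eta)$. No support equals $\{e\}$, because $e$ is lost. Thus $q$ has no constant term, and its average over all signs is zero.

By (∗), $q$ involves only the maximal run of lost edges of $\pi$ containing $e$, together with at most two neighboring edges. It therefore depends on at most $\lambda+1$ signs. Fix these so that $q\le0$, and sign the remaining edges of $\pi\setminus\{e\}$ greedily. This defines $\eta$ and gives the first inequality.

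Now let $F$ and $\xi$ be as stated, and let $\theta$ be the signed sum in (4). Let $U$ be the set of ends of the paths in $F$, so that $P(T,U)=E(F)$. For $s=\pm1$, put
$$G_s=\{X\in G:\ \chi_e(X)=s,\ \ \chi_a(X)=\xi_a\text{ for all }a\in E(F)\setminus\{e\}\}.$$
Both sets are nonempty. By (2),
$$\ell_T(X\triangle U)-\ell_T(X)=\theta+sw_e\qquad(X\in G_s).$$

Suppose that $|\theta|\le w_e$. Then this difference is nonnegative on $G_1$, nonpositive on $G_{-1}$, and nonzero on at least one of them. Let $d_s$ be the average of $\ell_{T'}(X\triangle U)-\ell_{T'}(X)$ over $G_s$. Since $T'$ is a rival, $d_1>d_{-1}$.

We now compute these averages by applying (2) to $T'$. Each $G_s$ is a coset of the common kernel of the characters $\chi_a$, $a\in E(F)$. So $\chi_\tau$ averages to zero on $G_s$ unless it is a product of these characters, that is, unless $\tau$ has a support $K$ in $F$. In that case $\chi_\tau$ is constant on $G_s$, and equals the product of the prescribed signs over $K$. Moreover $\chi_\tau(U)=(-1)^{|K|}$, so $\tau\in P(T',U)$ exactly when $|K|$ is odd.

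Supports that omit $e$ contribute equally to $d_1$ and $d_{-1}$. Those that contain $e$ lie within $\pi$, since $e$ is isolated. Hence
$$d_1-d_{-1}=2q(\pm\eta)\le0,$$
a contradiction. ∎

**Proof of Theorem 1(1).** The upper ends of the vulnerable edges include at least $m/2$ internal vertices, and hence a scattered set of size at least $m/20$. Lemma 2 gives a system $F_1$ of $N\ge m/20$ paths, each containing a vulnerable edge.

*Assigning rivals to paths.* At step $t=1,2,\dots$, as long as $F_t$ is nonempty, choose a rival $T_t$ that loses as many edges of $E(F_t)$ as possible. Call this number $m_t$. Assign to $T_t$ each path of $F_t$ on which it loses an edge, and mark one such edge on each of these paths. Remove the assigned paths to obtain $F_{t+1}$.

The numbers $m_t$ are positive and nonincreasing. They count disjoint sets of vulnerable edges, so $\sum_t m_t\le m$.

Divide the steps into *phases* according to the value of $\lfloor\log m_t\rfloor$. There are at most $1+\log m$ phases. If step $t$ belongs to the phase beginning at step $s$, then by the choice of $T_s$, the rival $T_t$ loses at most $m_s<2m_t$ edges of $E(F_s)$. Applying Lemma 3 to $T_t$ and $F_s$ gives a graph with at most $8m_t$ edges.

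*Isolating the marked edges.* The union of these graphs has $N$ vertices and at most $8m$ edges. By Turán's theorem (1941), a graph with $N$ vertices and $E$ edges has an independent set of size at least $N^2/(N+2E)$. So the union has an independent set $J$ with
$$|J|\ge\frac{N^2}{N+16m}\ge\frac m{6420}.$$
It has the following property.

> (∗∗) Let $F'\subseteq J$, and let $\pi\in F'$ belong to the earliest phase represented in $F'$. Then the marked edge of $\pi$ is isolated in $F'$ for the rival assigned to $\pi$.

Indeed, if that phase begins at step $s$, then $F'\subseteq F_s$, and $F'$ is independent in the graph constructed for that rival.

*Separating the subset sums.* Pair the paths of $J$ within each phase, leaving at most one unpaired per phase. The number $p$ of pairs satisfies
$$2p\ge\frac m{6420}-1-\log m.\tag{5}$$
On each paired path, sign the unmarked edges as in Lemma 4, using its marked edge and its assigned rival. In each pair, give one marked edge the sign $+1$ and the other the sign $-1$. Let $x_i$ be the signed sum of the lengths of all edges in the $i$th pair.

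A path on which its assigned rival loses $\lambda\ge1$ edges contributes at most $(\lambda+2)g\le3\lambda g$ in absolute value. The paths are disjoint, so
$$\sum_{i=1}^p|x_i|\le3mg.\tag{6}$$

We claim that $|\sum_i\varepsilon_ix_i|>2f$ for every nonzero $\varepsilon\in\{-1,0,1\}^p$. Otherwise, after negating $\varepsilon$ if necessary, the number $z=\sum_i\varepsilon_ix_i$ lies in $[0,2f]$.

Let $F'$ consist of the paths in the pairs with $\varepsilon_i\ne0$, and multiply all signs in the $i$th pair by $\varepsilon_i$. The signed sum over $E(F')$ is then $z$. Choose a pair from the earliest phase represented in $F'$. One of its two marked edges, say $e$, now has sign $+1$. Since $w_e\ge f$, the signed sum over $E(F')\setminus\{e\}$ is
$$z-w_e\in[-w_e,w_e].$$
By (∗∗), $e$ is isolated in $F'$. This contradicts (4) and proves the claim.

The $2^p$ subset sums of $x_1,\dots,x_p$ are thus more than $2f$ apart. By (6), they lie in an interval of length $3mg$. Hence $2^p\le1+\tfrac32mR\le3mR$. Together with (5), this gives
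$$m\le6420\,\bigl(1+\log m+2\log(3mR)\bigr).$$
The terms in $\log m$ on the right total at most $m/2$ plus an absolute constant. Therefore $m=O(\log 2R)$. ∎

**Proof of Theorem 1(2).** Let $T'$ be a rival that loses $e$, and suppose that $h$ internal edges have length at most $w_e$. Their upper ends include at least $h/2$ internal vertices. At most $46$ vertices lie within four edges of the upper end of $e$.

Lemma 2 therefore gives a system consisting of a path $\pi$ through $e$ and at least $(h/2-46)/10$ further paths, each containing an edge with length in $[f,w_e]$. Select one such edge on each further path.

The graph of Lemma 3 has at most $4m$ edges. From each graph edge, delete an end other than $\pi$. What remains is a system $F$ in which $e$ is isolated, and which contains $\pi$ and
$$h'\ge\frac{h/2-46}{10}-4m$$
further paths.

Suppose that $h'f\ge(m+1)g$. Sign $\pi\setminus\{e\}$ as in Lemma 4, and sign the unselected edges of the other paths greedily. The sum so far has absolute value at most $(m+1)g$.

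Now give all the selected edges the sign $-1$, and switch them to $+1$ one at a time. The signed sum over $E(F)\setminus\{e\}$ moves from a nonpositive to a nonnegative value, in steps of at most $2w_e$. At some stage it lies in $[-w_e,w_e]$, contradicting (4).

Thus $h'<(m+1)R$. It follows that $h=O(mR)$, which is $O(R\log 2R)$ by part (1). ∎
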